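# Sharp and minimax stability bounds for DTM filtrations of time series with anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we study how far sampling, noise and anomalies can move the distance to measure (DTM) filtration of a delay embedding. Let $m$ be the mass parameter, $\eta$ the size of the noise and sampling error, $H$ the amplitude of the anomalies and $\rho$ their duration. Bois, Tervil and Oudre bounded the error by a quantity of order $\eta/\sqrt m+H\sqrt{\rho/m}$, plus a bias proportional to $m$. We replace it with $\eta+H\rho/m$, halve the bias, identify optimal constants, and allow unbounded noise. We then show that subsampling the point cloud suitably removes both the bias and the amplitude term. The resulting filtration is minimax optimal up to absolute constants and a sampling term.

## 1 Introduction

Many time series consist of a few patterns that repeat often, together with rare events that one wants to detect. A delay embedding turns each pattern into a loop. Bois et al. (2024) detect anomalies by looking for the frequently visited loops in the persistence diagram of a DTM filtration. Their main theorem bounds the interleaving distance between the observed filtration and an ideal one, built from the continuous signal with no noise and no anomalies.

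The DTM is due to Chazal et al. (2011), and the associated filtrations to Buchet et al. (2016) and Anai et al. (2020). The stability theorems of Anai et al. use the Wasserstein distance $W_2$, which brings a factor $m^{-1/2}$ and a square root of the proportion of outliers. Other works gain robustness by replacing the DTM with a median of means (Vishwanath et al., 2022) or a Huber-type functional (Mahato & Dhar, 2026), or by removing points (Buchet et al., 2017). Gu et al. (2019) study the DTM as an anomaly score. All these works count corrupted *points*. In a delay embedding of dimension $d$, one corrupted sample affects one coordinate of $d$ different points, a form of cellwise contamination (Alqallaf et al., 2009). We know of no earlier improvement of the theorem of Bois et al., and of no lower bound for their problem.

Our approach avoids $W_2$ and uses two features of the model. First, anomalies can be counted one coordinate at a time. Second, a loop that is traveled $k$ times crosses $2k$ times every spherical shell that it spans.

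**Contributions.**

- For the filtration of Bois et al., we prove a bound with no factor $m^{-1/2}$ that is linear in the duration of the anomalies. A second version does not involve the sup norm of the noise (Theorem 1). After optimizing $m$, the rate improves from $\eta^{2/3}+\rho^{1/3}$ to $\eta+\rho^{1/2}$.
- For a subsampled filtration, we prove a bound of order $\eta+\beta$, where $\beta$ is the proportion of contaminated windows. It has no bias and no amplitude term, and it holds for every power $p\in[1,\infty]$ (Theorem 2).
- We prove that the constants of the first bound are optimal, except in one intermediate regime that we describe (Theorem 3), and that the second bound is minimax optimal (Theorem 4).

Section 2 fixes the model and Section 3 describes the subsampling. Upper bounds are proved in Section 4 and lower bounds in Section 5.

## 2 Background and problem formulation

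### 2.1 Model and problem

An *atom* of length $l$ is a continuous function that vanishes outside $[0,l]$. An *occurrence* is a translate of an atom, and its *support* is the corresponding translate of $[0,l]$. The signal is $\mathbf x=\mathbf x_{\mathbf n}+\mathbf x_{\mathbf a}$ on $[0,1]$, where $\mathbf x_{\mathbf n}$ and $\mathbf x_{\mathbf a}$ are finite sums of occurrences of normal and abnormal atoms. We observe $\mathbf x+\boldsymbol\varepsilon$ at the $n$ multiples of $\Delta=1/(n-1)$, where $\boldsymbol\varepsilon$ is the noise.

Fix a dimension $d\ge2$ and a delay $\tau$ that is a multiple of $\Delta$. Let $w=(d-1)\tau$ and $T=1-w$.

**Assumption 1.** *The supports of the occurrences lie in $[w,1-w]$ and are at distance at least $w$ from one another.*

**Assumption 2.** *The function $\mathbf x_{\mathbf n}$ is $L$-Lipschitz, with $L>0$, and each normal atom occurs at least $k\ge 1$ times.*

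Assumption 1 is the separation hypothesis of Bois et al. Assumption 2 weakens their $C^1$ hypothesis. We do not need normal and abnormal loops to be essentially disjoint, as they do.

### 2.2 Delay embeddings

Let $\lambda$ be the uniform probability measure on $[0,T]$. For $t\in[0,T]$, the *window* at time $t$ is
$$X(t)=(\mathbf x(t),\mathbf x(t+\tau),\dots,\mathbf x(t+w)).$$
The curves $X_{\mathbf n}$ and $X_{\mathbf a}$ are defined likewise. We use the same letter for a curve $U$ and its image, and write $\mu_U$ for its law under $\lambda$.

To an occurrence with support $[t_0,t_0+l]$ we attach the interval $J=[t_0-w,t_0+l]$. These intervals have disjoint interiors. On each of them, $X$ describes a loop based at $0$ that depends only on the atom. Outside them, $X=0$.

The observed cloud $\hat Y$ consists of the $N=T/\Delta+1$ windows $\hat Y_i$ of $\mathbf x+\boldsymbol\varepsilon$ at the times $t_i=i\Delta$, $0\le i<N$. Cut $[0,T]$ into consecutive intervals $I_0,\dots,I_{N-1}$ of equal length, and set $Y=\hat Y_i$ on $I_i$. Then $\mu_Y$ is the empirical measure of $\hat Y$. Table 1 lists the other quantities, for a mass parameter $m\in(0,1)$.

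*Table 1: Notations*

| Notation | Description |
|---|---|
| $b_n=\sup_{\lvert t-s\rvert\le\Delta}\lvert\mathbf x(t)-\mathbf x(s)\rvert$ | Sampling error |
| $\eta=\sqrt d\,(b_n+\Vert\boldsymbol\varepsilon\Vert_\infty)$ | Sampling error and noise |
| $H=\sqrt d\,\Vert\mathbf x_{\mathbf a}\Vert_\infty$ | Amplitude of the anomalies |
| $\rho=\mathrm{Leb}\{\mathbf x_{\mathbf a}\ne0\}/T$ | Duration of the anomalies |
| $\theta=\min(1,\rho/m)$ | Duration relative to $m$ |
| $A=\sqrt d\,\Vert\mathbf x_{\mathbf a}\Vert_{L^1}/T$ | Area of the anomalies, with $A\le\rho H$ |
| $\beta=\lambda(X_{\mathbf a}\neq0)$ | Contaminated windows, with $\rho\le\beta\le d\rho$ |
| $\kappa=\sqrt d\,LT/(2k)$ | Recurrence scale |
| $c=\kappa m/\sqrt3$ | Bias |

### 2.3 Topological data analysis background

For a probability measure $\mu$ on $\mathbb R^d$, let $q_{\mu,u}(z)=\inf\{r\ge0:\mu(\bar B(z,r))>u\}$. The DTM is defined by $d_{\mu,m}^2=\frac1m\int_0^m q_{\mu,u}^2\,du$. It is $1$-Lipschitz. Since $\lambda$ has no atoms, choosing the times at which $U$ is closest to $z$ gives
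$$d_{\mu_U,m}(z)^2=\min_{\lambda(E)=m}\frac1m\int_E|U-z|^2\,d\lambda.\tag{1}$$

Let $P\subset\mathbb R^d$ be compact, $f\ge0$ continuous and $p\in[1,\infty]$. For $x\in P$, set
$$B_f(x,\alpha)=\{z:\|(|z-x|,f(x))\|_p\le\alpha\}.$$
The weighted Čech filtration $V[P,f,p]$ is the union of these balls. The simplices of the weighted Rips filtration are the finite sets of points whose balls are nonempty and intersect pairwise. The interleaving distance $d_i(V,W)$ is the infimum of the $\omega\ge 0$ such that $V_\alpha\subset W_{\alpha+\omega}$ and $W_\alpha\subset V_{\alpha+\omega}$ for all $\alpha$.

We omit $p$ when $p=1$. In that case $V[P,f]$ and $V[Q,g]$ are the sublevel filtrations of the $1$-Lipschitz functions
$$F(z)=\min_{x\in P}\big(f(x)+|z-x|\big),\qquad G(z)=\min_{y\in Q}\big(g(y)+|z-y|\big),\tag{2}$$
so their interleaving distance is $\|F-G\|_\infty$.

The next lemma is a standard contiguity argument, as in Chazal et al. (2014).

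**Lemma 1.** *Let $\varphi:P\to Q$ and $\psi:Q\to P$ satisfy $B_f(x,\alpha)\subset B_g(\varphi(x),\alpha+\omega)$ and $B_g(y,\alpha)\subset B_f(\psi(y),\alpha+\omega)$ for all $x,y,\alpha$. Then the Čech filtrations are $\omega$-interleaved, and so are the Rips persistence modules. If $p=1$, such maps exist with $\omega=\|F-G\|_\infty$.*

*Proof.* The claim on Čech filtrations is immediate. The inclusions make $\varphi$ and $\psi$ simplicial maps between Rips complexes, with shift $\omega$. At level $\alpha+2\omega$, the balls of $x$ and of $\psi\varphi(x)$ both contain $B_f(x,\alpha)$. Hence $\psi\varphi$ is contiguous to the inclusion, and the same holds for $\varphi\psi$. If $p=1$, then $G(x)\le f(x)+\omega$ for $x\in P$, and we take for $\varphi(x)$ a minimizer in (2). The map $\psi$ is defined symmetrically. $\square$

Applying the lemma to finite nets shows that the Rips modules are q-tame. By the stability theorem for q-tame modules (Chazal et al., 2016a), **all our upper bounds also hold for the bottleneck distance between Čech diagrams and between Rips diagrams, in every degree.**

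From now on, $f=d_{\mu_{X_{\mathbf n}},m}$, $g=d_{\mu_Y,m}$, and $h$ is the distance to $X_{\mathbf n}$. The functions $F$ and $G$ are given by (2) with $P=X_{\mathbf n}$ and $Q=\hat Y$. The quantity studied by Bois et al. is
$$\mathcal D=d_i\big(V[\hat Y,g],V[X_{\mathbf n},f]\big)=\|F-G\|_\infty .$$

## 3 Method

### 3.1 Motivation

To save computation time, the algorithm of Bois et al. replaces $\hat Y$ with a subset $\tilde Y$ and keeps the weights $g$. The subset is obtained by farthest point sampling, which favors large anomalies. We will see that anomalies barely change the weights on $X_{\mathbf n}$, so the main damage comes from their presence as vertices. We therefore change the choice of $\tilde Y$ and nothing else.

### 3.2 Algorithm description

We use the Declutter algorithm of Buchet et al. (2017), with exclusion factor $3$ in place of $2$.

**Algorithm 1.** Given $\hat Y$ and $m_0\in(0,1)$:

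1. Compute $r=d_{\mu_Y,m_0}$ on $\hat Y$, and sort the points by increasing value of $r$.
2. In that order, keep $y$ if every point kept so far is at distance more than $3r(y)$ from $y$.
3. Return the set $\tilde Y$ of kept points.

## 4 Theoretical study

### 4.1 Overview of existing stability theorems

Let $\ell\ge\rho T$ be the total length of the abnormal occurrences. In our notation, Theorem 1 of Bois et al. (2024) states that
$$\mathcal D\le(m^{-1/2}+2)\,\eta+H\sqrt{\ell/m}+2c/T.\tag{3}$$
It rests on Propositions 4.3 and 4.4 of Anai et al. (2020), and through them on the inequality of Chazal et al. (2011)
$$\|d_{\mu,m}-d_{\nu,m}\|_\infty\le m^{-1/2}W_2(\mu,\nu).\tag{4}$$

Theorem 3.3 of Buchet et al. (2017) gives Declutter a Hausdorff error of at most $7\omega$, provided that $r\le\omega$ on the target set and $h\le r+\omega$ everywhere. In our setting the second condition can force $\omega$ to grow with $H$, so we will adapt their argument.

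### 4.2 Theorem statements

We also measure the noise by its quadratic mean over the worst fraction $m$ of the windows:
$$\eta_m=\sup_{\lambda(E)=m}\Big(\frac1m\int_E|Y-X|^2d\lambda\Big)^{1/2}.$$

**Theorem 1.** *If $m\le1-\beta$, then*
$$\mathcal D\le\max\Big\{c+\eta+\big(1-\sqrt{1-\theta}\big)H,\ \ \min\big(c+3\eta,\ (1+\sqrt2)(c+\eta)\big)\Big\},\tag{5}$$
$$\mathcal D\le\max\Big\{c+\eta_m+\frac Am,\ \ (1+\sqrt2)(c+\eta_m)\Big\}.\tag{6}$$
*In particular, $\mathcal D\le3\eta+H\rho/m+c$.*

The condition $m\le1-\beta$ only asks that a fraction $m$ of the windows be free of anomalies. Remark 4 covers the other case.

**Theorem 2.** *Let $m\le1-\beta$ and $2\rho\le m_0\le1-\beta$. Algorithm 1 returns at most $2/m_0$ points, and for every $p\in[1,\infty]$,*
$$d_i\big(V[\tilde Y,g,p],V[X_{\mathbf n},f,p]\big)\le19\eta+2\sqrt3\,\kappa m_0+\min(c,\kappa\beta).$$
*In particular, if $\beta\le\beta_0\le1/3$ and $m_0=2\beta_0>0$, this distance is at most $19\eta+8\kappa\beta_0$.*

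**Remark 1.** When $m=\sqrt{\rho H/\kappa}$ is admissible, Theorem 1 gives $\mathcal D\le3\eta+2\sqrt{\kappa H\rho}$. The right-hand side of (3) is at least $\kappa^{1/3}(\eta+H\sqrt{\rho T})^{2/3}$ for every $m$.

**Remark 2.** For independent $\mathcal N(0,\sigma^2)$ noise samples, (3) diverges as $n\to\infty$, whereas (6) does not. Let $\mathcal E$ be the step curve of the noise windows. By Jensen's inequality, for $\lambda(E)=m$,
$$\exp\Big(\frac1{4\sigma^2m}\int_E|\mathcal E|^2d\lambda\Big)\le\frac1m\int e^{|\mathcal E|^2/4\sigma^2}d\lambda .$$
The right-hand side has expectation $2^{d/2}/m$. Hence $\mathbb E\eta_m\le\sqrt d\,b_n+\sigma\sqrt{2d+4\log(1/m)}$. If the noise samples only have second moments at most $\sigma^2$, with arbitrary dependence, then $\mathbb E\eta_m\le\sqrt d\,(b_n+\sigma/\sqrt m)$.

The proofs have three steps, devoted to sampling, noise and anomalies. We combine them in Section 4.6.

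### 4.3 Sampling step

**Proposition 1.** *The following properties hold.*

- **(P1)** *$X_{\mathbf n}(t)=0$ whenever $X_{\mathbf a}(t)\ne0$, and $X_{\mathbf n}(0)=X_{\mathbf a}(0)=0$.*
- **(P2)** *Each coordinate of $X_{\mathbf a}$ is bounded by $H/\sqrt d$, is nonzero on a set of measure at most $\rho$, and has $L^1(\lambda)$ norm at most $A/\sqrt d$.*
- **(P3)** *Each coordinate of $Y-X$ is bounded by $\eta/\sqrt d$.*

*Consequently $\eta_m\le\eta$, every point of $X_{\mathbf n}$ is within $\eta$ of $\hat Y$, and $h\le H+\eta$ on $\hat Y$.*

*Proof.* (P1) follows from Assumption 1, and (P2) from the definitions. Since $i/N\le i/(N-1)\le(i+1)/N$, the time $t_i$ lies in the closure of $I_i$, whose length is less than $\Delta$. This gives (P3). By (P1), every point of $X_{\mathbf n}$ equals $X(t)$ for some $t$, so it is within $\eta$ of $Y(t)$. Finally, $|Y-X_{\mathbf n}|\le H+\eta$. $\square$

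**Remark 3 (sampled parameters).** Below, anomalies and noise enter only through (P1)–(P3). Suppose that abnormal supports are at distance at least $w+\Delta$ from normal ones, and that $\mathbf x_{\mathbf a}$ has $s$ nonzero samples. Replace $X_{\mathbf a}$ by the step curve equal to $X_{\mathbf a}(t_i)$ on $I_i$, and compute $X$, $A$ and $\beta$ from it. Then (P1)–(P3) hold with $\rho=s/N$ and with $L\Delta$ in place of $b_n$. Both theorems therefore hold with these parameters, and $\eta$ no longer depends on the anomalies.

### 4.4 Noise step

The second inequality below is an analogue for $p=1$ of the comparison between the DTM and the power distance in Buchet et al. (2016).

**Proposition 2.** *We have $\|g-d_{\mu_X,m}\|_\infty\le\eta_m$ and $G\le(1+\sqrt2)\,g$ on $\mathbb R^d$.*

*Proof.* The first claim follows from (1) and Minkowski's inequality on each set $E$.

For the second, fix $z$ and a set $E$ that is optimal in (1) for $g(z)$. Let $t,t'$ be independent and uniform on $E$. Using $E$ in (1) at the point $Y(t)$ gives
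$$\mathbb E\,g(Y(t))^2\le\mathbb E|Y(t)-Y(t')|^2=2\,\mathbb E|Y(t)-\mathbb EY(t)|^2\le2g(z)^2 .$$
Therefore $G(z)\le\mathbb E\big[g(Y(t))+|Y(t)-z|\big]\le(\sqrt2+1)\,g(z)$. $\square$

### 4.5 Anomaly step

We first control the DTM on the normal set. Regularity of the quantiles $q_{\mu,u}$ in $u$ is a known tool for the DTM (Chazal et al., 2016b), and is an assumption in Gu et al. (2019). Here it follows from recurrence.

**Lemma 2.** *Let $x\in X_{\mathbf n}$, $\phi(t)=|X_{\mathbf n}(t)-x|$ and $R=\max\phi$. For $0\le r<r'\le R$,*
$$\lambda\big(r<\phi<r',\ X_{\mathbf n}\ne0\big)\ge(r'-r)/\kappa .$$

*Proof.* By splitting $(r,r')$ at $|x|$, we may assume that $r'\le|x|$ or $r\ge|x|$. Then $r<\phi<r'$ implies $X_{\mathbf n}\neq0$.

If $r'\le|x|$, choose a normal atom whose loop passes through $x$. If $r\ge|x|$, choose one whose loop contains a point at distance $R$ from $x$. On each interval $J$ of that atom, $\phi$ starts and ends at $|x|$, and reaches $0$ in the first case and $R$ in the second. So it crosses $(r,r')$ twice.

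There are thus at least $2k$ disjoint crossings. Since $\phi$ is $\sqrt dL$-Lipschitz, each spends a time at least $(r'-r)/(\sqrt dL)$ in $(r,r')$. Dividing by $T$ gives the claim. $\square$

**Proposition 3.** *Let $m\le1-\beta$. On $X_{\mathbf n}$ we have*
$$f\le c,\qquad d_{\mu_X,m}\le c,\qquad|d_{\mu_X,m}-f|\le\min(c,\kappa\beta).$$

*Proof.* Fix $x\in X_{\mathbf n}$. Write $q_u$ and $\bar q_u$ for the quantiles of $\mu_{X_{\mathbf n}}$ and $\mu_X$ at $x$.

Lemma 2 gives $q_0=0$. Let $u<u'<1$ and $r'>q_u+\kappa(u'-u)$. If $r'\ge R$, then $\lambda(\phi\le r')=1$. Otherwise, Lemma 2 and $\lambda(\phi\le q_u)\ge u$ give $\lambda(\phi\le r')>u'$. In both cases $q_{u'}\le r'$. So $u\mapsto q_u$ is $\kappa$-Lipschitz, $q_u\le\kappa u$, and $f(x)\le\kappa m/\sqrt3=c$.

By (P1) and Lemma 2,
$$\mu_X(\bar B(x,r))\ge\lambda(\phi\le r,\ X_{\mathbf a}=0)\ge\min(r/\kappa,1-\beta).$$
Thus $\bar q_u\le\kappa u$ for $u<m$, and $d_{\mu_X,m}(x)\le c$. The two DTMs lie in $[0,c]$, so they differ by at most $c$.

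Finally, the two measures differ by at most $\beta$ on every ball. For $u<m$ this gives $q_{(u-\beta)_+}\le\bar q_u\le q_{u+\beta}$, so $|\bar q_u-q_u|\le\kappa\beta$. Minkowski's inequality concludes the proof. $\square$

We now control the DTM away from the normal set. For outlying points, the factor $1-\beta/m$ appears in Gu et al. (2019). Working coordinatewise replaces $\beta$ with $\rho$, which can be $d$ times smaller.

**Proposition 4.** *On $\mathbb R^d$,*
$$g\ge\sqrt{1-\theta}\,(h-\eta)_+\qquad\text{and}\qquad d_{\mu_X,m}\ge h-A/m .$$

*Proof.* Fix $z$ and a set $E$ with $\lambda(E)=m$. Let $E_1=E\cap\{X_{\mathbf a}\ne0\}$ and $E_0=E\setminus E_1$. By (P1), $X=X_{\mathbf n}$ on $E_0$, $X=X_{\mathbf a}$ on $E_1$, and $|z|\ge h(z)$.

Put $D=(h(z)-\eta)_+$. On $E_0$ we have $|Y-z|\ge D$. Define $z'$ by $z'_j=(|z_j|-\eta/\sqrt d)_+$, so that $|z'|\ge(|z|-\eta)_+\ge D$. For each $j$, (P2) and (P3) give $|Y_j-z_j|\ge z_j'$ on $E_1$, except on a set of measure at most $\rho$. Summing over $j$,
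$$\int_E|Y-z|^2d\lambda\ge\lambda(E_0)D^2+(\lambda(E_1)-\rho)_+|z'|^2\ge(m-\rho)_+D^2 .$$
With (1), this proves the first inequality.

For the second, we may assume $z\neq0$ and set $v=z/|z|$. On $E_0$ we have $|X-z|\ge h(z)$. On $E_1$ we have $|X-z|\ge|z|-\langle v,X_{\mathbf a}\rangle$. By (P2),
$$\int_E|X-z|\,d\lambda\ge m\,h(z)-\sum_j|v_j|\frac A{\sqrt d}\ge m\,h(z)-A .$$
The Cauchy–Schwarz inequality and (1) give the result. $\square$

### 4.6 Proofs of the theorems

*Proof of Theorem 1.* If $y$ attains the minimum defining $G(z)$, then $F(z)\le F(y)+|z-y|=G(z)+F(y)-g(y)$. Together with the symmetric inequality, this gives
$$\mathcal D\le\max\Big\{\max_{\hat Y}(F-g),\ \max_{X_{\mathbf n}}(G-f)\Big\}.$$

Proposition 3 gives $F\le c+h$. The map $s\mapsto s-\sqrt{1-\theta}\,(s-\eta)_+$ is nondecreasing, and $h\le H+\eta$ on $\hat Y$. So Proposition 4 gives
$$F-g\le c+\eta+(1-\sqrt{1-\theta})H\quad\text{on }\hat Y.$$
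Propositions 2 and 4 also give $g\ge h-A/m-\eta_m$, hence $F-g\le c+\eta_m+A/m$.

Now let $x\in X_{\mathbf n}$. Propositions 2 and 3 give $g(x)\le c+\eta_m$, so $G(x)\le(1+\sqrt2)(c+\eta_m)$. Moreover, some $y\in\hat Y$ is within $\eta$ of $x$, so $G(x)\le g(y)+\eta\le g(x)+2\eta\le c+3\eta$. Since $f\ge0$ and $\eta_m\le\eta$, both (5) and (6) follow. $\square$

**Remark 4.** If $m>1-\beta$, we still have $f\le c$ on $X_{\mathbf n}$. By (1) and (P2), $d_{\mu_X,m}\le f+H\sqrt\theta$. The same proof then gives $\mathcal D\le c+3\eta+H\sqrt\theta$.

*Proof of Theorem 2.* Let $c_0=\kappa m_0/\sqrt3$ and $r_*=c_0+2\eta$. Propositions 2, 3 and 4, applied with mass $m_0\ge2\rho$, give $r\le c_0+\eta$ on $X_{\mathbf n}$ and $h\le\eta+\sqrt2\,r$ everywhere.

Let $x\in X_{\mathbf n}$ and take $y\in\hat Y$ within $\eta$ of $x$. Then $r(y)\le r_*$. Either $y$ is kept, or an earlier kept point lies within $3r(y)$ of it. So $x$ is within $\eta+3r_*$ of a kept point at which $r\le r_*$.

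Conversely, let $y\in\tilde Y$ satisfy $r(y)>r_*$. Every kept point with $r\le r_*$ was examined before $y$. Applying the previous paragraph to a point of $X_{\mathbf n}$ nearest to $y$,
$$3r(y)<h(y)+\eta+3r_*\le\sqrt2\,r(y)+2\eta+3r_* .$$
Since $3-\sqrt2>\sqrt2$, we get $\sqrt2\,r(y)\le2\eta+3r_*$. This also holds when $r(y)\le r_*$. So $h\le3\eta+3r_*$ on $\tilde Y$, and the Hausdorff distance between $\tilde Y$ and $X_{\mathbf n}$ is at most $D=3c_0+9\eta$.

If $x\in X_{\mathbf n}$ and $y\in\tilde Y$ satisfy $|x-y|\le D$, then Propositions 2 and 3 give $|g(y)-f(x)|\le D+\eta+\min(c,\kappa\beta)$. By the triangle inequality for $\|\cdot\|_p$, nearest-point maps satisfy the hypothesis of Lemma 1 with
$$\omega=2D+\eta+\min(c,\kappa\beta)=19\eta+6c_0+\min(c,\kappa\beta).$$
This is the stated bound. The special case follows from $\rho\le\beta$ and $4\sqrt3+1<8$.

Finally, the balls $\bar B(y,\frac32r(y))$, $y\in\tilde Y$, are disjoint. By Markov's inequality in (1), each has $\mu_Y$-measure at least $5m_0/9$. This bounds their number by $2/m_0$. $\square$

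## 5 Lower bounds

An *instance* is a signal, its decomposition into normal and abnormal parts, a noise, and a choice of $n,d,\tau$, satisfying Assumptions 1 and 2.

### 5.1 Sharpness of the constants

**Theorem 3.**

**(a)** *Fix $\xi\in(0,1)$, $H>0$, $\eta\in[0,H]$ and $\rho\in(0,1/4]$, and let $\kappa=4\sqrt2\,\xi H$. There is a sequence of instances with $d=2$, whose parameters converge to these values, such that for every $m\le\xi/400$,*
$$\liminf\mathcal D\ge(1-\xi)\Big(c+\eta+\big(1-\sqrt{1-\theta}\big)H\Big).$$

**(b)** *For all $m\in(0,1)$ and $\eta_0>0$, there are instances without anomalies such that $c\to0$, $\eta\to\eta_0$ and $\mathcal D\to(1+\sqrt2)\eta_0$.*

**(c)** *Fix $m,\theta_0\in(0,1/2]$ and use the parameters of Remark 3. There are instances with $d=4$, $H$ fixed, $c,\eta\to0$ and $\theta\to\theta_0$, whose observed and ideal Rips diagrams in degree $1$ are eventually at bottleneck distance at least $\theta_0H/75$.*

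*Proof of (a).* Let $S=\xi H$, $\tau=1/(8k)$ and $L=S/\tau$. We let $k\to\infty$, and $n\to\infty$ fast enough that $b_n\to0$. The instance has three parts:

- The normal atom is the symmetric triangle of base $2\tau$ and height $S$. It occurs $k$ times, with period $4\tau$.
- The anomaly is a trapezoid of height $H/\sqrt2$ and length $\rho T$, with ramps of length $\tau$. It follows the normal occurrences.
- The noise is the constant $\eta/\sqrt2$.

The recurrence scale is $4\sqrt2\,ST$, so $c\le\xi^2H/100$.

The curve $X_{\mathbf n}$ is the boundary of the triangle with vertices $0$, $(0,S)$ and $(S,0)$. Its hypotenuse has mass $1/(2\kappa)$ per unit length. Let $x_0$ be the midpoint of the hypotenuse, and $\Sigma$ the part of the hypotenuse within $S/4$ of $x_0$. The other two sides are at distance more than $S/4>\kappa m$ from $\Sigma$. So the quantiles at points of $\Sigma$ equal $\kappa u$ for $u\le m$, and $f=c$ on $\Sigma$.

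Let $v=(1,1)/\sqrt2$ and $h_0=H-S/\sqrt2$. The plateau of the anomaly is embedded at $Hv$ and observed at $y=(H+\eta)v=x_0+(h_0+\eta)v$. Every $x\in X_{\mathbf n}$ satisfies $\langle x-x_0,v\rangle\le0$, hence
$$|y-x|^2\ge(h_0+\eta)^2+|x-x_0|^2 .$$
If $x\notin\Sigma$, then $|x-x_0|^2\ge S^2/16\ge5cH\ge2c(h_0+\eta)+c^2$, so $|y-x|\ge h_0+\eta+c$. If $x\in\Sigma$, then $f(x)+|y-x|\ge c+h_0+\eta$. Thus $F(y)\ge c+h_0+\eta$.

To bound $g(y)$, take in (1) a set $E$ containing as many plateau times as possible. Complete it with times at which $X_{\mathbf n}$ is on the hypotenuse within $\kappa m=\sqrt3c$ of $x_0$. The noise is a translation, so
$$G(y)\le g(y)\le\sqrt{1-\theta}\,\sqrt{h_0^2+3c^2}+o(1)\le\sqrt{1-\theta}\,h_0+\frac{3c^2}{2h_0}+o(1).$$
We have $h_0\ge(1-\xi)H$. Also $h_0\ge H/4$, which gives $3c^2/(2h_0)\le\xi c$. The claim follows from $\mathcal D\ge F(y)-G(y)$. $\square$

*Proof of (b).* Let $d\to\infty$, $n=4d$ and $\tau=\Delta$. Scale a normal atom so that $\sqrt dL\to0$. Then $c$, $\sqrt d\,b_n$ and $\max|X_{\mathbf n}|$ tend to $0$.

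Take the noise samples to be $\eta_0\sigma_i/\sqrt d$, with independent uniform signs $\sigma_i$. For $i<j$, the products $\sigma_{i+a}\sigma_{j+a}$, $0\le a<d$, are independent uniform signs, because each involves a variable absent from the previous ones. By Hoeffding's inequality, their mean exceeds $d^{-1/4}$ with probability at most $e^{-\sqrt d/2}$. There are at most $16d^2$ pairs, so for large $d$ some choice of signs avoids all these events.

For that choice, the observed points have norm $\eta_0+o(1)$ and mutual distances at least $\sqrt2\eta_0-o(1)$. Since $mN\to\infty$, we get $g\ge\sqrt2\eta_0-o(1)$ on $\hat Y$. So $G(0)\ge(1+\sqrt2)\eta_0-o(1)$, while $F(0)\le c\to0$. The matching upper bound is (5). $\square$

*Proof of (c).* Take $\tau=\Delta$, no noise, and a normal atom scaled so that $L\to0$ as $n\to\infty$. Let $\zeta=\theta_0/7$. The anomaly linearly interpolates the samples $1+\zeta\cos(\pi i/2)$, $1\le i\le s$, with a zero at each end, where $4\mid s$ and $s/N\to\theta_0m$. Thus $H=2(1+\zeta)$.

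The cloud converges to a finite set. It consists of $0$, six windows that straddle an end of the anomaly, and the vertices $z_1,\dots,z_4$ of a square of side $2\zeta$. The limit measure gives mass $\theta_0m/4$ to each $z_j$ and the rest to $0$. By (4) and Lemma 1, we may compute in the limit, where the ideal diagram in degree $1$ is empty.

The four $z_j$ have the same weight $\gamma$, with $\gamma^2=(1-\theta_0)(4+2\zeta^2)+4\theta_0\zeta^2$. So $\gamma\le2\sqrt{1-\theta_0}+2\zeta\le2-5\zeta$. Any other point $x$ has $i\le3$ nonzero coordinates, each at least $1-\zeta$, and satisfies $g(x)\ge|x|/\sqrt2$. Hence
$$g(x)+|x-z_j|\ge\big(\sqrt{i/2}+\sqrt{4-i}\big)(1-\zeta)\ge2-2\zeta\ge\gamma+3\zeta .$$
So no edge joins the square to another point before level $\gamma+3\zeta/2$. The sides of the square appear at $\gamma+\zeta$ and its diagonals at $\gamma+\sqrt2\zeta$. The corresponding point of the diagram is at distance $(\sqrt2-1)\zeta/2>\theta_0H/75$ from the diagonal. $\square$

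**Remark 5.** By (a), the three terms in the first entry of (5) are asymptotically attained together. In that example every $m\le\xi/400$ gives a limiting error of at least $(1-\xi)(\eta+\min(H,\sqrt{\kappa H\rho}))$, which matches Remark 1. By (b), $1+\sqrt2$ is the best noise constant independent of $d$. We do not determine the exact worst case when the second entry of (5) dominates and $c$ is comparable to $\eta$. That entry is at most $2\sqrt2-1$ times $\max(c+\eta,(1+\sqrt2)\eta)$.

### 5.2 Minimax optimality

Fix $n,d,\tau,L$, integers $k<K$ and a noise level $e\ge0$, and let $\beta_0=1-k/K$. Consider the instances in which $\mathbf x$ is $L$-Lipschitz, each normal atom occurs at least $k$ times, $\beta\le\beta_0$ and $\|\boldsymbol\varepsilon\|_\infty\le e$. Let
$$\mathcal R=\inf_{\hat V}\ \sup_{\text{instances}}d_i\big(\hat V,V[X_{\mathbf n},f]\big),$$
where $\hat V$ ranges over all maps from time series to filtrations of $\mathbb R^d$.

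**Theorem 4.** *If $\beta_0\le m\le1/3$, $w\le mT/(8K)$ and $e\le LT/(4K)$, then*
$$\max\Big(\frac{\sqrt d\,e}4,\ \frac{\kappa\beta_0}{32}\Big)\le\mathcal R\le19\sqrt d\,(e+L\Delta)+8\kappa\beta_0 .$$

*Proof.* The upper bound is Theorem 2. For the lower bound, two instances with the same time series force $\mathcal R$ to be at least half the distance between their ideal filtrations.

Let $l=T/K-w$. Let $\mathbf x$ consist of $K$ symmetric triangles of base $l$ and slope $L$, with supports $[w+jT/K,(j+1)T/K]$, $0\le j<K$. Their intervals $J$ tile $[0,T]$. In the reference instance all triangles are normal and there is no noise. Write $\mu'$ and $f'$ for its measure and DTM. Put $s_1=l/2-w$, and note that $s_1\ge\frac{13}{32}T/K$.

*Anomalies.* At a time distance $s\le l/2$ from either end of an interval $J$, the norm of the window is
$$\chi(s)=L\Big(\sum_{j=0}^{d-1}(s-j\tau)_+^2\Big)^{1/2}.$$
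The function $\chi$ is convex and increasing, with $\chi(0)=0$. On the rest of $J$ all coordinates are at least $Ls_1$, so the norm is at least $\chi(s_1)$. Hence $q_{\mu',u}(0)=\chi(uT/2K)$ for $u\le m$. By Jensen's inequality and $K\le2k$,
$$f'(0)\ge\chi\Big(\frac{mT}{4K}\Big)\ge\sqrt dL\Big(\frac{mT}{4K}-w\Big)\ge\frac{\kappa m}8 .$$

Now declare the last $K-k$ triangles abnormal. The time series is unchanged, and the ideal measure becomes $\mu=(1-\beta_0)\mu'+\beta_0\delta_0$. Its quantile at $0$ is $q_{\mu,u}(0)=q_{\mu',u'}(0)$, where for $u\le m$,
$$u'=\frac{(u-\beta_0)_+}{1-\beta_0}\le\frac{1-\beta_0/m}{1-\beta_0}\,u\le\Big(1-\frac{\beta_0}{2m}\Big)u .$$
By convexity of $\chi$, $d_{\mu,m}(0)\le(1-\frac{\beta_0}{2m})f'(0)$. Since the DTM is $1$-Lipschitz, the function (2) equals the DTM at every vertex, in particular at $0$. So the two ideal filtrations are at distance at least $\frac{\beta_0}{2m}f'(0)\ge\kappa\beta_0/16$.

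*Noise.* Let $\gamma=1-2e/(Ll)\in(0,1]$. The signal $\gamma\mathbf x$, with all triangles normal and with noise $(1-\gamma)\mathbf x$, is in the class and gives the same time series. Let $F_\gamma$ be the function (2) of its ideal filtration, and $v=(1,\dots,1)/\sqrt d$. As $R\to\infty$,
$$R-F_\gamma(Rv)\to\gamma M,\qquad M=\max_{x\in X}\big(\langle x,v\rangle-f'(x)\big).$$
Take for $x$ the window at the middle of an interval $J$, and apply Proposition 3 with $K$ occurrences. This gives
$$M\ge\sqrt dL\Big(s_1-\frac{mT}{2\sqrt3K}\Big)\ge\frac{\sqrt dLl}4 .$$
So $\|F_1-F_\gamma\|_\infty\ge(1-\gamma)M\ge\sqrt d\,e/2$. $\square$

In the first construction the abnormal atom is a copy of the normal one. If $e>0$, it can be replaced by any $L$-Lipschitz atom of the same length within uniform distance $e$, with the noise making up the difference.

## 6 Conclusion

The error of the DTM filtration of a delay embedding is linear in the noise and in the duration of the anomalies. Its bias and its dependence on the amplitude cannot be avoided if all windows are kept as vertices. Both disappear after subsampling, which reaches the minimax rate up to the sampling term in the range of Theorem 4. Our sharp constants and minimax bounds concern the interleaving distance between Čech filtrations. For Rips diagrams we showed only that the anomaly term has the right order, and the best constants remain open, as does the intermediate regime of Remark 5.

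## References

- F. Alqallaf, S. Van Aelst, V. Yohai, R. Zamar. Propagation of outliers in multivariate data. *Annals of Statistics*, 2009.
- H. Anai, F. Chazal, M. Glisse, Y. Ike, H. Inakoshi, R. Tinarrage, Y. Umeda. DTM-based filtrations. In *Topological Data Analysis: The Abel Symposium 2018*, 2020.
- A. Bois, B. Tervil, L. Oudre. A persistent homology-based algorithm for unsupervised anomaly detection in time series. *Transactions on Machine Learning Research*, 2024.
- M. Buchet, F. Chazal, S. Oudot, D. Sheehy. Efficient and robust persistent homology for measures. *Computational Geometry*, 2016.
- M. Buchet, T. Dey, J. Wang, Y. Wang. Declutter and resample: towards parameter free denoising. *SoCG*, 2017. arXiv:1511.05479.
- F. Chazal, D. Cohen-Steiner, Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 2011.
- F. Chazal, V. de Silva, S. Oudot. Persistence stability for geometric complexes. *Geometriae Dedicata*, 2014.
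- F. Chazal, V. de Silva, M. Glisse, S. Oudot. *The Structure and Stability of Persistence Modules*. Springer, 2016a.
- F. Chazal, P. Massart, B. Michel. Rates of convergence for robust geometric inference. *Electronic Journal of Statistics*, 2016b.
- X. Gu, L. Akoglu, A. Rinaldo. Statistical analysis of nearest neighbor methods for anomaly detection. *NeurIPS*, 2019.
- T. S. Mahato, S. S. Dhar. Topological learning under sparsity through Huberized distance functionals. arXiv:2610.24170, 2026.
- S. Vishwanath, B. Sriperumbudur, K. Fukumizu, S. Kuriki. Robust topological inference in the presence of outliers. arXiv:2206.01795, 2022.
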